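# SHORT PROOFS OF ERROR ESTIMATES IN LEARNING THEORY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give short proofs of the main results of V.N. Temlyakov's paper *Approximation in learning theory*: I. the optimal exponential estimate for a class with prescribed entropy numbers; II. the existence of a universal estimator for classes defined by linear approximation. Both come from one pointwise inequality, which bounds the exponential of a difference of two losses by means of these losses and the loss of the midpoint. The probabilistic tools are independence, Markov's inequality and the union bound. The same inequality gives the theorem on projection learning for convex classes. It also gives both theorems on big jump estimators by a single argument. Finally, replacing nets by interpolation at sample points, we prove II assuming approximation only in $L_2(\rho_X)$.

## 1. Introduction. Setting. Earlier proofs

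Let $X\subset\mathbb R^d$ and $Y\subset\mathbb R$ be Borel sets, and let $\rho$ be a Borel probability measure on $Z=X\times Y$ with marginal $\rho_X$. The sample $\mathbf z=(z_1,\dots,z_m)$, $z_i=(x_i,y_i)$, has distribution $\rho^m$. The error and the empirical error of a Borel function $f$ are
$$\mathcal E(f):=\int_Z(f(x)-y)^2d\rho,\qquad \mathcal E_{\mathbf z}(f):=\frac1m\sum_{i=1}^m(f(x_i)-y_i)^2 .$$
We write $\|\cdot\|$ and $d(\cdot,\cdot)$ for the norm and distance in $L_2(\rho_X)$, and add the subscript $\infty$ for the supremum norm. The regression function $f_\rho(x):=E(y|x)$ satisfies $\mathcal E(f)-\mathcal E(f_\rho)=\|f-f_\rho\|^2$.

A minimizer of $\mathcal E_{\mathbf z}$ over $\mathcal H$, chosen measurably, is denoted by $f_{\mathbf z,\mathcal H}$. The entropy number $\epsilon_n(\Theta,B)$ is the infimum of those $\epsilon$ for which $\Theta$ contains an $\epsilon$-net, in the norm of $B$, with at most $2^n$ elements. We say that a class satisfies the condition
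$$|f(x)-y|\le M\quad\rho\text{-a.e.}\tag{1.1}$$
if each of its elements does. Whenever logarithms occur, we assume $m\ge2$ and put
$$\kappa:=\frac{\ln m}{m},\qquad \gamma_r:=\kappa^{\frac{2r}{1+2r}},\quad r>0 .$$

The introduction of [T] announces two new upper estimates, Theorems 1.3 and 1.5 of that paper. We prove them in the following form.

**Theorem 1.1.** *Suppose that $\Theta$ satisfies (1.1), contains $f_\rho$, and has $\epsilon_n(\Theta,L_2(\rho_X))\le Dn^{-r}$ for all $n\ge1$. For every $m\ge1$ there is an estimator $f_{\mathbf z}$ such that*
$$\rho^m\{\|f_{\mathbf z}-f_\rho\|^2\ge\eta\}\le\exp\Big(-\frac{m\eta}{64M^2}\Big),\qquad \eta\ge(24D^2+90M^2)\,m^{-\frac{2r}{1+2r}} .$$

In [T] the constant in the exponent is $200$, and $m\ge60(M/D)^2$ is required. Here, as there, the estimator is built from a net of $\Theta$ in $L_2(\rho_X)$. Theorem 1.4 of [T] combines this estimate with lower bounds quoted from earlier papers, which we do not discuss.

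**Theorem 1.2.** *Let $L_n$, $n\ge1$, be $n$-dimensional subspaces of $\mathcal C(X)$. There are a constant $A_0=A_0(M)\ge1$ and an estimator $f_{\mathbf z}$, depending only on $\{L_n\}$ and $M$, with the following property. If $|y|\le M$ a.e., $\|f_\rho\|_\infty\le M$, and $d(f_\rho,L_n)_\infty\le Dn^{-r}$ for all $n$, with some $D,r>0$, then*
$$\rho^m\{\|f_{\mathbf z}-f_\rho\|^2\ge(24D^2+4A_0)\gamma_r+t\}\le\exp\Big(-\frac{mt}{288M^2}\Big),\qquad t>0 .$$

For any $A\ge A_0$, the choice $t=A\kappa$ bounds the squared error by $(24D^2+5)A\gamma_r$ with probability at least $1-m^{-A/(288M^2)}$. This is Theorem 1.5 of [T], for all $r>0$ at once.

Let us compare our argument with the known ones. The proof in [T] follows [B], [LBW] and [CS]. Each loss is measured against that of the exact minimizer of $\mathcal E$, which is $f_\rho$ or its projection onto a convex class. One bounds the variance of the difference by its mean, applies Bernstein's inequality, and converts the result into an estimate for relative deviations. Since the exact minimizer need not lie in the net, this is done twice: for the lower tails of all candidates, and for the upper tail of the best approximant.

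Later methods change some of these steps.

- The central condition of [EGMRW] works directly with exponential moments. It still refers to the exact minimizer, and a further argument is needed to obtain decay proportional to the excess error.
- In [Me] candidates are compared with an approximate minimizer. This uses an approximate variance bound, a splitting of the class, and a Bernstein-type estimate.
- Offset Rademacher complexities [LRS] require symmetrization and contraction.

Lemma 2.1 below compares two arbitrary functions, and uses their midpoint in place of the exact minimizer. We therefore need no projection lemma, variance lemma, concentration theorem, relative deviation estimate or second tail. The lemma leaves the confidence parameter free, which also removes the case analysis from the proof of [T, Theorem 4.4].

The ingredients are classical. Exponential bounds summed against a complexity penalty go back to Barron [B]. Direct comparison of two elements of a net is the principle of Le Cam and Birgé, see [Bi]. Midpoints are used to bound variances in [BJM], and $e^s\le1+s+s^2$ is the familiar starting point for inequalities of Bernstein type. Our contribution is to merge these into the single inequality (2.2) and to derive the theorems directly from it.

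Theorem 1.1 is proved in Section 2 and Theorem 1.2 in Section 3. Sections 4 and 5 are further applications. None of the proofs uses a result from the papers cited.

## 2. Least squares estimators on a net

Fix a convex set $W\subset L_2(\rho_X)$ and denote
$$R(f):=\mathcal E(f)-\inf_{h\in W}\mathcal E(h),$$
$$\Phi(f,g):=R(f)-3R(g)-2\big(\mathcal E_{\mathbf z}(f)-\mathcal E_{\mathbf z}(g)\big).$$
In all applications except Theorem 2.2 we take $W=L_2(\rho_X)$, so that $R(f)=\|f-f_\rho\|^2$.

**Lemma 2.1.** *If $f,g\in W$ satisfy (1.1), then for every real $t$*
$$\rho^m\{\Phi(f,g)\ge t\}\le\exp\Big(-\frac{mt}{32M^2}\Big).\tag{2.1}$$

*Proof.* Put $u:=f(x)-y$, $v:=g(x)-y$, $\lambda:=1/(16M^2)$ and $s:=\lambda(v^2-u^2)$. Almost everywhere $|s|\le1/16$ and $s^2=\lambda^2(u+v)^2(u-v)^2\le\lambda(u-v)^2/4$. Hence
$$e^s\le1+s+s^2\le1+\lambda\Big(\frac32v^2-\frac12u^2-\Big(\frac{u+v}2\Big)^2\Big).\tag{2.2}$$
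The three squares integrate to $\mathcal E(g)$, $\mathcal E(f)$ and $\mathcal E(\frac{f+g}2)$. Their coefficients sum to zero, so $\mathcal E$ may be replaced by $R$. Since $R(\frac{f+g}2)\ge0$ and $1+w\le e^w$, we get
$$\int_Z\xi\,d\rho\le1,\qquad\text{where}\quad \xi:=\exp\Big(s+\frac\lambda2\big(R(f)-3R(g)\big)\Big).\tag{2.3}$$
By independence, $\exp(\lambda m\Phi(f,g)/2)=\prod_{i=1}^m\xi(z_i)$ has expectation at most $1$. Markov's inequality gives (2.1). □

**Theorem 2.1.** *Let $B,q>0$ and $n:=\lceil m^{1/(1+q)}\rceil$. Suppose that $\mathcal N\subset W$ satisfies (1.1), has at most $2^n$ elements, and contains a function $g$ with $R(g)\le Bn^{-q}$. Then*
$$\rho^m\{R(f_{\mathbf z,\mathcal N})\ge\eta\}\le\exp\Big(-\frac{m\eta}{64M^2}\Big),\qquad\eta\ge(6B+90M^2)\,m^{-\frac q{1+q}} .$$

*Proof.* Let $\delta:=m^{-q/(1+q)}$. Then $R(g)\le B\delta$ and $2^n\le4^{m\delta}\le e^{45m\delta/32}$. We have $\mathcal E_{\mathbf z}(f_{\mathbf z,\mathcal N})\le\mathcal E_{\mathbf z}(g)$. So $R(f_{\mathbf z,\mathcal N})\ge\eta$ implies that $\Phi(f,g)\ge\eta-3B\delta$ for some $f\in\mathcal N$. By Lemma 2.1 this has probability at most
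$$2^n\exp\Big(-\frac{m(\eta-3B\delta)}{32M^2}\Big)\le\exp\Big(-\frac{m(\eta-(3B+45M^2)\delta)}{32M^2}\Big)\le\exp\Big(-\frac{m\eta}{64M^2}\Big).\quad\square$$

*Proof of Theorem 1.1.* Apply Theorem 2.1 to a $2Dn^{-r}$-net of $\Theta$ in $L_2(\rho_X)$, with $q=2r$ and $B=4D^2$. □

The result on projection learning, [T, Theorem 2.5], is another special case.

**Theorem 2.2.** *Suppose that $W$ is convex, satisfies (1.1), and has $\epsilon_n(W,L_1(\rho_X))\le Dn^{-r}$ for all $n\ge1$. For every $m\ge1$ there is an estimator $f_{\mathbf z}\in W$ such that*
$$\rho^m\{\mathcal E(f_{\mathbf z})-\inf_W\mathcal E\ge\eta\}\le\exp\Big(-\frac{m\eta}{64M^2}\Big),\qquad\eta\ge(24MD+90M^2)\,m^{-\frac r{1+r}} .$$

*Proof.* On $W$ we have $|\mathcal E(f)-\mathcal E(g)|\le2M\|f-g\|_{L_1(\rho_X)}$. Hence a finite $2Dn^{-r}$-net of $W$ in $L_1(\rho_X)$ contains $g$ with $R(g)\le4MDn^{-r}$. Apply Theorem 2.1 with $q=r$ and $B=4MD$. □

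## 3. Estimators with a penalty

Let $K_1,\dots,K_m$ be sets of bounded Borel functions that are compact in the supremum norm and satisfy (1.1). Assume that their covering numbers in this norm obey
$$N(K_n,\epsilon)\le(a(1+1/\epsilon))^nn^{bn},\qquad\epsilon>0,\tag{3.1}$$
where $b\ge0$ and, without loss of generality, $a\ge1$. Denote
$$p:=b+3+\log_2a,\qquad A_0:=32pM^2+9M+2 .$$

**Lemma 3.1.** *Let $g$ satisfy (1.1) and let $t>0$. With probability at least $1-e^{-mt/(32M^2)}$,*
$$\Phi(f,g)<A_0n\kappa+t\qquad\text{for all } n\le m,\ f\in K_n .$$

*Proof.* A minimal $1/m$-net of $K_n$ has at most $(a(1+m)m^b)^n\le2^{-n}m^{pn}$ elements. By Lemma 2.1, each of them violates the inequality $\Phi(f,g)<32pM^2n\kappa+t$ with probability at most $m^{-pn}e^{-mt/(32M^2)}$. The sum of these probabilities over all the nets is at most $e^{-mt/(32M^2)}$.

By separability, the null set in (1.1) can be taken common to all $f\in\bigcup_nK_n$. So, almost surely, replacing $f$ by a nearest element of the net changes each of $\mathcal E(f)$ and $\mathcal E_{\mathbf z}(f)$ by at most $2M/m$. It therefore changes $\Phi(f,g)$ by at most $6M/m\le9M\kappa$. □

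The penalized estimator of [T] is $f^A_{\mathbf z}:=f_{\mathbf z,K_{n(\mathbf z)}}$, where $n(\mathbf z)$ minimizes $\mathcal E_{\mathbf z}(f_{\mathbf z,K_n})+An\kappa$ over $1\le n\le m$.

**Theorem 3.1.** *For $A\ge A_0$ and $t>0$,*
$$\rho^m\Big\{\|f^A_{\mathbf z}-f_\rho\|^2\ge\min_{1\le j\le m}\big(3d(f_\rho,K_j)^2+2Aj\kappa\big)+t\Big\}\le\exp\Big(-\frac{mt}{32M^2}\Big).$$
*If $d(f_\rho,K_n)\le Dn^{-r}$ for all $n\le m$, then the minimum is at most $(24D^2+4A)\gamma_r$.*

*Proof.* Let $j$ attain the minimum, and let $g\in K_j$ be nearest to $f_\rho$. By the definition of the estimator, $\mathcal E_{\mathbf z}(f^A_{\mathbf z})-\mathcal E_{\mathbf z}(g)\le A(j-n(\mathbf z))\kappa$. On the event of Lemma 3.1 it follows that
$$R(f_{\mathbf z}^A)<3R(g)+2A(j-n(\mathbf z))\kappa+A_0n(\mathbf z)\kappa+t\le3R(g)+2Aj\kappa+t .$$

For the second claim put $\nu:=\kappa^{-1/(1+2r)}>1$, so that $\nu\kappa=\gamma_r$. Let $2^k$ be the largest power of two not exceeding $\min(m,2\nu)$. Then $2^k>\nu$ or $2^k>m/2$, and in both cases $2^{k(1+2r)}\kappa>1/4$. Thus
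$$2^k\le m,\qquad 2^{-2rk}\le4\cdot2^k\kappa\le8\gamma_r .\tag{3.2}$$
Now take $j=2^k$. □

*Proof of Theorem 1.2.* Let $K_n:=\{f\in L_n:\|f\|_\infty\le2M\}$. These sets satisfy (1.1) with $3M$ in place of $M$. By comparison of volumes, a maximal $\epsilon$-separated subset of $K_n$ has at most $(1+4M/\epsilon)^n$ points. So (3.1) holds with $a=1+4M$ and $b=0$.

A best uniform approximant $\varphi\in L_n$ to $f_\rho$ has $\|f_\rho-\varphi\|_\infty\le\|f_\rho\|_\infty\le M$. Hence $\varphi\in K_n$ and $d(f_\rho,K_n)\le Dn^{-r}$. Apply Theorem 3.1 with $A=A_0$. □

**Remark 3.1.** Theorem 3.1 contains both general theorems of [T] on penalization. The choice $t=2A\kappa$ gives [T, Theorem 4.3]. If $D^2=A$ and $\eta^2\ge A\gamma_r$, the minimum is at most $28A\gamma_r\le14A\eta^2$, because $A\ge2$. Then $t=2A\eta^2$ gives
$$\rho^m\{\|f_{\mathbf z}^A-f_\rho\|\ge4A^{1/2}\eta\}\le e^{-m\eta^2/(8M^2)} .$$
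This is [T, Theorem 4.4], from which the examples in [T, Section 7] are derived.

## 4. Big jump estimators. Arbitrary compacts

Let $S:=\lfloor\log_2m\rfloor$. Suppose that only the dyadic compacts $V_s=K_{2^s}$, $0\le s\le S$, are given, subject to (1.1) and (3.1). Lemma 3.1 applies with the other $K_n$ empty. Denote
$$h_s:=f_{\mathbf z,V_s},\qquad\Delta_s:=\mathcal E_{\mathbf z}(h_{s-1})-\mathcal E_{\mathbf z}(h_s).$$
Fix $A$, $D$ and $\sigma\ge0$. Let $l$ be the largest $s\in[1,S]$ with
$$\Delta_s>(A+3D^2)2^s\kappa+\sigma,$$
and let $l:=0$ if there is no such $s$. Set $f_{\mathbf z}:=h_l$. Temlyakov's big jump estimator is the case $\sigma=2(A\kappa)^{1/2}$.

**Theorem 4.1.** *Let $A\ge A_0$ and $r>0$, and suppose that $d(f_\rho,V_s)\le D2^{-rs}$ for $0\le s\le S$. Then*
$$\rho^m\{\|f_{\mathbf z}-f_\rho\|^2\ge(12A+48D^2)\gamma_r+2\sigma\log_2m\}\le m^{-A/(64M^2)} .$$

As in [T] and in Lepski's method [L], we bound the selected index and sum the small jumps. We sum empirical errors, so the passage to the true error is made only once.

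*Proof.* Take $k$ from (3.2). For $k\le i\le S$ let $g_i\in V_i$ be nearest to $f_\rho$. Then $R(g_i)\le D^22^{-2ri}\le4D^22^i\kappa$ and $\mathcal E_{\mathbf z}(h_i)\le\mathcal E_{\mathbf z}(g_i)$. Apply Lemma 3.1 to each $g_i$ with $t=A\kappa$. Outside a set of measure at most $m\cdot m^{-A/(32M^2)}\le m^{-A/(64M^2)}$, we obtain for all $0\le s\le S$ and $k\le i\le S$
$$0\le R(h_s)<12D^22^i\kappa+2\big(\mathcal E_{\mathbf z}(h_s)-\mathcal E_{\mathbf z}(h_i)\big)+2A2^s\kappa .\tag{4.1}$$
For $s>k$ and $i=s-1$ this gives $\Delta_s<(A+3D^2)2^s\kappa$. Hence $l\le k$. By the definition of $l$,
$$\mathcal E_{\mathbf z}(h_l)-\mathcal E_{\mathbf z}(h_k)=\sum_{l<s\le k}\Delta_s\le2(A+3D^2)2^k\kappa+k\sigma .$$
Now (4.1) with $s=l$ and $i=k$ yields $R(h_l)<(6A+24D^2)2^k\kappa+2k\sigma$. The claim follows from (3.2). □

**Remark 4.1.** With $\sigma=2(A\kappa)^{1/2}$ this is [T, Theorem 5.2], without its convexity assumption. For $r\le1/2$ we have $(A\kappa)^{1/2}\le A\gamma_r$, so [T, Theorem 6.1] follows too. With $\sigma=0$ the squared error is of order $\gamma_r$ for every $r>0$. Thus the restriction $r\le1/2$, which was suspected in [T] to be technical, disappears once the square root is removed from the threshold.

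## 5. An example. Interpolation in place of nets

It is left open in [T] whether approximation in $L_2(\rho_X)$ suffices in Theorem 1.2. For truncated estimators, bounds of this kind in expectation follow from Vapnik–Chervonenkis theory [GKKW, Chapters 11 and 12]. Bounds in probability for a single subspace are proved in [MVZ]. We claim no priority for the next statement. Its interest is that Lemma 2.1 proves it without any entropy estimate.

**Theorem 5.1.** *Let $L_n$, $n\ge1$, be $n$-dimensional spaces of bounded Borel functions, and let $A:=640M^2$. There is an estimator $f_{\mathbf z}$, depending only on $\{L_n\}$ and $M$, such that whenever $|y|\le M$ a.e. and $t>0$,*
$$\rho^m\Big\{\|f_{\mathbf z}-f_\rho\|^2\ge\min_{1\le j\le m}\big(3d(f_\rho,L_j)^2+2Aj\kappa\big)+t\Big\}\le\exp\Big(-\frac{mt}{128M^2}\Big).$$

If $d(f_\rho,L_n)\le Dn^{-r}$ for all $n$, then by (3.2) the minimum is at most $(24D^2+4A)\gamma_r$. So the question has a positive answer.

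We use the idea of sample compression [LW]. A related discretization of linear functions on a sample appears in [AHKS].

Let $T$ be truncation to $[-M,M]$, and let $G:=\{-M+2Mi/m:0\le i\le m\}$. An *$n$-table* is a set $c$ of at most $n$ pairs $(i,v)\in\{1,\dots,m\}\times G$. There are at most $(1+m(m+1))^n\le m^{3n}$ such tables. Put $f_{n,c}:=T\psi$, where $\psi\in L_n$ solves
$$\psi(x_i)=v,\qquad(i,v)\in c .$$
We take the solution whose coefficients in a fixed basis have least Euclidean norm, and $\psi=0$ if there is no solution.

**Lemma 5.1.** *For every sample and every $\varphi\in L_n$ there is an $n$-table $c$ such that $|f_{n,c}(x_i)-T\varphi(x_i)|\le2M/m$ for all $i$.*

*Proof.* The grid $G$ divides $\mathbb R$ into $m$ closed intervals and two closed half-lines. On each piece $T$ varies by at most $2M/m$. Let $J_i$ be a piece containing $\varphi(x_i)$. Among all $\psi\in L_n$ with $\psi(x_i)\in J_i$ for every $i$, choose one for which $I:=\{i:\psi(x_i)\in G\}$ has the most elements.

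Suppose that some $h\in L_n$ vanishes at all $x_i$, $i\in I$, but not on the whole sample. Every $J_i$ has a finite endpoint. So we can move $\psi$ in one of the directions $\pm h$ until a further value $\psi(x_i)$ first reaches $G$. This preserves the constraints and enlarges $I$, a contradiction.

Hence the evaluations at $x_i$, $i\in I$, span all the sample evaluations on $L_n$, and at most $n$ of them already do so. Let $c$ consist of the corresponding pairs $(i,\psi(x_i))$. Every solution for this table agrees with $\psi$ on the whole sample, which proves the lemma. □

*Proof of Theorem 5.1.* Let $f_{\mathbf z}:=f_{n,c}$, where $(n,c)$ minimizes $\mathcal E_{\mathbf z}(f_{n,c})+An\kappa$ over $n\le m$ and all $n$-tables. Let $j$ attain the minimum in the theorem, let $\varphi\in L_j$ be nearest to $f_\rho$, and put $g:=T\varphi$. Since $|f_\rho|\le M$ a.e., we have $R(g)\le d(f_\rho,L_j)^2$. All truncated functions satisfy (1.1) with $2M$ in place of $M$.

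Fix any $n$ and $c$, and condition on the at most $n$ observations whose indices occur in $c$. This fixes $f_{n,c}$. In the product $\prod_i\xi(z_i)$ from the proof of Lemma 2.1, the factors with these indices are each at most $e^{1/16+1/32}<2$. The other factors are independent and have mean at most $1$ by (2.3). Markov's inequality gives
$$\rho^m\{\Phi(f_{n,c},g)\ge An\kappa+t\}\le2^nm^{-5n}e^{-mt/(128M^2)} .$$
Since $\sum_{n\ge1}m^{3n}2^nm^{-5n}\le1$, none of these events occurs with probability at least $1-e^{-mt/(128M^2)}$.

In that case let $n$ be the selected dimension. By Lemma 5.1, some $j$-table has empirical error at most $\mathcal E_{\mathbf z}(g)+8M^2/m$. Therefore $\mathcal E_{\mathbf z}(f_{\mathbf z})-\mathcal E_{\mathbf z}(g)\le A(j-n)\kappa+8M^2/m$, and
$$R(f_{\mathbf z})<3R(g)+2Aj\kappa-An\kappa+\frac{16M^2}m+t\le3R(g)+2Aj\kappa+t .\quad\square$$
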